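# Short Proofs for Linear Equations with Min and Max Operators Under (Absolutely) Halting Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit linear equations with min and max operators (LEMMs). Chatterjee et al. [2026] proved that, on absolutely halting LEMMs, Policy Iteration (PI) may cycle, whereas Value Iteration (VI) shrinks a rescaled error by the factor $1-\tilde p_{\min}^{\,n-1}\tilde\delta_{\min}$ every $n$ steps. We give a short, self-contained proof of this theorem.

The vector that shows that a rescaling exists also sorts the states, and one induction along the sorted order yields the rate. For the rescalings that Chatterjee et al. use, the same induction gives the sharp factor $1-\tilde\delta_{\min}$. We also give short proofs of their two companion theorems and of the unique solvability of halting LEMMs.

## 1 Introduction

**Optimization problem.** Partition the states $[n]=\{1,\dots,n\}$ into $S_{\min}$, $S_{\max}$ and $S_{\rm aff}$. An LEMM asks for $\mathbf x\in\mathbb R^n$ such that

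$$
\begin{cases}
x_i=\min_{l\in\mathcal N(i)}x_l, & i\in S_{\min},\\
x_i=\max_{l\in\mathcal N(i)}x_l, & i\in S_{\max},\\
x_k=\mathbf q_k^{\mathsf T}\mathbf x+b_k, & k\in S_{\rm aff}.
\end{cases}\tag{1}
$$

The neighbor sets $\mathcal N(i)\subseteq[n]$ are non-empty, $\mathbf q_k\in\mathbb R^n$, and $\mathbf b\in\mathbb R^n$ vanishes outside $S_{\rm aff}$.

**Baseline and Three Generalization Classes.** Simple Stochastic Games (SSGs) [Condon, 1992] are the halting LEMMs with probabilistic affine equations. Chatterjee et al. [2025] studied the complexity of larger classes, and Chatterjee et al. [2026] determined which algorithms converge on three of them. We take as their main theorem Theorem 5, on absolutely halting systems, which contains their convergence rate. We also reprove their Theorems 3 and 6, and we keep their theorem numbers.

**Earlier Analyses of Value Iteration.** Rescaling a family of non-negative matrices by a *bounding vector* goes back to Veinott [1969], who credits Hoffman (see also Feinberg and Huang [2017]). It gives convergence at once in one specially chosen norm. Theorem 5 says more: it gives an explicit $n$-step factor in a prescribed norm, in which a single step need not contract.

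We know two earlier routes to such a factor. Chatterjee et al. [2026] follow the reachable sets of a product of $n$ matrices, stabilize them by pigeonhole, splice the matrices into one policy, exclude a closed stochastic class, and estimate the weight of a path. The classical route for stochastic shortest paths [Tseng, 1990] builds layers of states recursively and excludes a closed class at each stage. In the present setting, either argument comes on top of the construction of a bounding vector.

**Our Contributions.** Figure 1 compares the proofs.

1. **Main theorem.** The bounding vector already orders the states in the way the rate requires. This removes the graph argument from both routes (Lemma 4, Theorem 5).
2. **A sharper rate.** For the rescalings of Chatterjee et al., the proof removes the term $\tilde p_{\min}^{\,n-1}$. The resulting bound is attained (Example 2).
3. **Companion theorems.** We shorten the reduction to SSGs (Theorem 3) and the analysis of general halting systems (Proposition 1, Theorem 6). The main theorem does not depend on these.

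| Step of Theorem 5 | Chatterjee et al. [2026] | This paper |
|---|---|---|
| Bounding vector | Unique solvability theorem, applied to an auxiliary LEMM | One classical improvement step |
| $n$-step factor | Reachable sets, pigeonhole, spliced policy, closed class, path weight | One sort and one induction |
| PI cycles | Three numerical evaluations and eight spectral radii | One integer evaluation and a row sum |

*Figure 1: The two proofs of the main theorem. Ours consists of Example 1 and Sections A.1 and C.*

## 2 Preliminaries

### 2.1 Basic Notation

A *policy* selects a neighbor $l\in\mathcal N(i)$ at each min or max state $i$. Its matrix $\mathbf Q$ has the unit row $\mathbf e_l^{\mathsf T}$ at such a state, and the row $\mathbf q_k^{\mathsf T}$ at an affine state $k$. Let $\mathcal Q$ be the finite set of these matrices. Its convex hull $\operatorname{conv}(\mathcal Q)$ is obtained by allowing any probability vector on $\mathcal N(i)$ in each row $i\notin S_{\rm aff}$. To *freeze* a state is to replace its neighbor set by one of its elements.

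Absolute values and inequalities are entrywise. For non-empty $A\subseteq[n]$ we write $\max_A\mathbf x=\max_{l\in A}x_l$, and likewise for min. Both operators are monotone and commute with adding a constant. Hence, for $\operatorname{op}\in\{\min,\max\}$,

$$
\min\nolimits_A(\mathbf x-\mathbf y)\le \operatorname{op}_A\mathbf x-\operatorname{op}_A\mathbf y\le\max\nolimits_A(\mathbf x-\mathbf y).\tag{2}
$$

### 2.2 Three Generalized Subclasses

An LEMM is *halting* if $\mathbf Q^t\to\mathbf O$ for every $\mathbf Q\in\operatorname{conv}(\mathcal Q)$. The three classes are:

1. **Class I:** halting LEMMs with $\mathbf q_k\ge\mathbf 0$ and $b_k\ge0$ for all $k\in S_{\rm aff}$.
2. **Class II:** *absolutely halting* LEMMs, meaning that $|\mathbf Q|^t\to\mathbf O$ for every $\mathbf Q\in\mathcal Q$.
3. **Class III:** all halting LEMMs.

An SSG is a Class I system with $\mathbf q_k^{\mathsf T}\mathbf 1+b_k\le1$ for all $k\in S_{\rm aff}$. We use two known facts, which we prove in Sections D and C respectively.

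**Proposition 1** (Chatterjee et al. [2025]). *A halting LEMM has exactly one solution.*

**Proposition 2** (Bounding vector; Veinott [1969]). *For an absolutely halting LEMM, there is $\mathbf w\ge\mathbf 1$ such that*

$$
|\mathbf Q|\mathbf w+\mathbf 1\le\mathbf w\qquad\text{for all }\mathbf Q\in\mathcal Q.\tag{3}
$$

### 2.3 Policy Iteration and Value Iteration

**The Bellman Operator.** We write $\mathcal T(\mathbf x)$ for the right-hand side of (1).

**Policy Iteration (PI).** PI freezes the max states at their current choices and solves the remaining system. It then moves every max state to a neighbor of largest value, keeping the current choice if that is already largest. It stops when nothing moves. The version for min states is symmetric.

**Value Iteration (VI).** VI starts at any $\mathbf u^{(0)}\in\mathbb R^n$ and sets $\mathbf u^{(t)}=\mathcal T(\mathbf u^{(t-1)})$.

## 3 Equivalence of Class I and SSGs

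We use the rescaling reduction of Chatterjee et al. [2026], with a vector that makes all inequalities strict. Halting of the new system then follows from its row sums, with no spectral computation.

**Theorem 3** (Class I reduces to SSGs). *Each Class I system reduces to an SSG with linearly many states and non-zero coefficients. For rational data the reduction takes polynomial time. Since SSGs belong to Class I, the two classes are linearly equivalent.*

The proof is in Section B.

## 4 Algorithms for Absolutely Halting LEMMs

### 4.1 Divergence of Policy Iteration

In a system with rotational symmetry, it suffices to check one step of PI. We borrow this design from Griewank et al. [2015, Section 7], who used it to make Newton's method cycle on absolute value equations.

**Example 1** (PI cycles). With indices modulo 3, let

$$
x_i=\max\{y_i,z_i\},\qquad y_i=\tfrac12x_{i-1}+2,\qquad z_i=-\tfrac34x_{i-1}-12\qquad(i=1,2,3).
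$$

The system is absolutely halting (Section A.1). The policy $(z_1,y_2,y_3)$ evaluates to

$$
\mathbf x=(-12,-4,0),\qquad\mathbf y=(2,-4,0),\qquad\mathbf z=(-12,-3,-9).
$$

Its unique greedy successor is $(y_1,z_2,y_3)$, which is the same policy rotated by one position. By symmetry, PI rotates forever. Negating all variables gives an example for min states.

### 4.2 Convergence Analysis of Value Iteration

**Diagonal rescaling.** Call $\mathbf v>\mathbf 0$ a *scaling vector* if $|\mathbf Q|\mathbf v\le\mathbf v$ for all $\mathbf Q\in\mathcal Q$, and put $\Lambda=\operatorname{diag}(\mathbf v)^{-1}$. A *rescaled row at $i$* is the $i$-th row of $\Lambda|\mathbf Q|\Lambda^{-1}$ for some $\mathbf Q\in\mathcal Q$. It is non-negative and sums to at most one. Its *leak* is one minus its sum, and it is *tight* if its leak is zero. Define:

- $\tilde\delta_{\min}$, the least positive leak of a rescaled row;
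- $\tilde p_{\min}$, the least positive entry of a rescaled row;
- $p$, the least positive entry of a *tight* rescaled row.

An empty minimum is taken to be $1$. Thus $0<\tilde p_{\min}\le p\le1$.

Chatterjee et al. [2026, Section 4.2 and Appendix B] rescale by a vector satisfying

$$
\mathbf v\ge\mathbf 1,\qquad v_i\ge v_l\quad(i\notin S_{\rm aff},\ l\in\mathcal N(i)),\qquad v_k\ge|\mathbf q_k|^{\mathsf T}\mathbf v+1\quad(k\in S_{\rm aff}).\tag{4}
$$

This covers both the solution of their auxiliary system and the output of their linear program. Every solution of (4) is a scaling vector, and the vector $\mathbf w$ of Proposition 2 is one such solution. We treat all scaling vectors together.

**Sorting the states.** List the states in increasing order of $w_i/v_i$. By (3), a tight row at $i$ averages these ratios to a number below $w_i/v_i$, so it puts weight on an earlier state. Consequently the error bound drops at the first state after one step, at the second state after two steps, and so on.

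**Lemma 4** ($n$-step contraction). *Fix an absolutely halting LEMM and any scaling vector. Then $\mathcal T$ is non-expansive in the norm $\|\Lambda\,\cdot\,\|_\infty$, and for all $\mathbf u,\mathbf u'\in\mathbb R^n$,*

$$
\|\Lambda(\mathcal T^n(\mathbf u)-\mathcal T^n(\mathbf u'))\|_\infty\le(1-p^{n-1}\tilde\delta_{\min})\,\|\Lambda(\mathbf u-\mathbf u')\|_\infty .
$$

**Theorem 5** (Main theorem). *An absolutely halting LEMM has a unique solution $\mathbf x^*$. Moreover:*

1. ***PI Divergence:*** *PI cycles on some absolutely halting LEMM.*
2. ***VI Convergence:*** *VI converges linearly to $\mathbf x^*$ from every $\mathbf u^{(0)}$. For every scaling vector and every $k\ge1$,*
$$
\|\Lambda(\mathbf u^{(kn)}-\mathbf x^*)\|_\infty\le(1-\tilde p_{\min}^{\,n-1}\tilde\delta_{\min})^k\,\|\Lambda(\mathbf u^{(0)}-\mathbf x^*)\|_\infty .
$$
3. ***Sharper Rate:*** *If $\mathbf v$ satisfies (4), the factor can be replaced by $(1-\tilde\delta_{\min})^k$.*

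Parts 1 and 2 give the theorem of Chatterjee et al. [2026]. The lemma and the theorem are proved in Section C.

**Example 2** (Part 3 is sharp). Let $x_1=\frac12x_n$ and $x_i=\max\{x_{i-1}\}$ for $2\le i\le n$. Then $\mathcal T^n(\mathbf u)=\frac12\mathbf u$. The vector $\mathbf v=2\cdot\mathbf 1$ satisfies (4), with $\tilde p_{\min}=\tilde\delta_{\min}=\frac12$. Part 3 gives the exact $n$-step factor $\frac12$, while Part 2 gives $1-2^{-n}$.

## 5 Algorithms for General Halting LEMMs

### 5.1 Divergence of Value Iteration

The next example encodes a piecewise linear second-order recurrence, of the kind studied by Lozi [1978]. It has one max state, and its halting certificate is a single quadratic equation (Section A.2).

**Example 3** (VI cycles). Let

$$
x_1=\max\{x_2,x_3\},\quad x_2=-\tfrac43x_1-\tfrac23x_5-1,\quad x_3=-\tfrac13x_1-\tfrac23x_5-1,\quad x_4=x_1,\quad x_5=x_4 .
$$

The Bellman operator has the orbit

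$$
(0,3,0,-3,3)\mapsto(3,-3,-3,0,-3)\mapsto(-3,-3,0,3,0)\mapsto(0,3,0,-3,3).
$$

### 5.2 Simple Policy Iteration and Randomized SPI

A min or max state $i$ is *violated* at $\mathbf u$ if $u_i\ne[\mathcal T(\mathbf u)]_i$. Chatterjee et al. [2026] consider two algorithms.

**SPI.** Fix a cyclic order on each $\mathcal N(i)$ and an initial policy. In each iteration, compute $\mathbf u=(\mathbf I-\mathbf Q)^{-1}\mathbf b$ for the current policy. Return $\mathbf u$ if no state is violated. Otherwise, advance the violated state of least index to its next neighbor.

**RandSPI.** If all min and max states are frozen, solve the linear system. Otherwise, let $k$ be the largest unfrozen one. Freeze $k$ at each of its neighbors in uniformly random order, recursing each time. Return the first result at which $k$ is not violated.

**Theorem 6** (Class III). *On halting LEMMs:*

1. *Both PI and VI can fail to converge.*
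2. *For any cyclic orders, SPI returns the solution within $\prod_{i\notin S_{\rm aff}}|\mathcal N(i)|$ iterations.*
3. *RandSPI returns the solution, and solves at most $\prod_{i\notin S_{\rm aff}}\frac{|\mathcal N(i)|+1}{2}$ linear systems in expectation.*

The proof is in Section D. For Part 2 we use the largest-index argument familiar from least-index pivoting rules [Murty, 1974, Bland, 1977]. For Part 3 we keep the argument of Chatterjee et al. [2026].

The substantial input is Proposition 1. Chatterjee et al. [2025] prove it by an induction that requires continuity of a one-parameter family of solutions. We also use induction, but compare two solutions directly by (2).

## 6 Discussion and Limitation

Our proof of VI convergence uses absolute halting once, to obtain $\mathbf w$. That vector supplies both a rescaling and the order of the induction.

The ingredients are classical. Proposition 2 is proved by a policy improvement step [Howard, 1960]. For a single matrix, an order in which every tight row reaches an earlier index corresponds to the semistrict diagonal dominance of Beauwens [1976], and the layers of Tseng [1990] play this role for a family of matrices. Our simplification is to read the order off the ratios $w_i/v_i$, so that it needs no separate construction.

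The sharper rate does not give a polynomial-time algorithm, because $\tilde\delta_{\min}$ can be exponentially small in the input size. The bounds for Class III are unchanged.

## References

R. Beauwens. Semistrict diagonal dominance. *SIAM Journal on Numerical Analysis*, 13(1):109–112, 1976.

R. G. Bland. New finite pivoting rules for the simplex method. *Mathematics of Operations Research*, 2(2):103–107, 1977.

K. Chatterjee, R. Luo, R. Saona, and J. Svoboda. Linear equations with min and max operators: Computational complexity. In *AAAI*, pages 11150–11157, 2025. arXiv:2412.12228.

K. Chatterjee, R. Luo, R. Saona, and J. Svoboda. Algorithms for linear equations with min and max operators under (absolutely) halting condition. In *NeurIPS*, 2026.

A. Condon. The complexity of stochastic games. *Information and Computation*, 96(2):203–224, 1992.

E. A. Feinberg and J. Huang. On the reduction of total-cost and average-cost MDPs to discounted MDPs. arXiv:1507.00664, 2017.

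A. Griewank, J.-U. Bernt, M. Radons, and T. Streubel. Solving piecewise linear equations in abs-normal form. *Linear Algebra and its Applications*, 471:500–530, 2015. arXiv:1701.00753.

R. A. Howard. *Dynamic Programming and Markov Processes*. MIT Press, 1960.

R. Lozi. Un attracteur étrange (?) du type attracteur de Hénon. *Journal de Physique Colloques*, 39(C5):9–10, 1978.

K. G. Murty. Note on a Bard-type scheme for solving the complementarity problem. *Opsearch*, 11:123–130, 1974.

P. Tseng. Solving $H$-horizon, stationary Markov decision problems in time proportional to $\log(H)$. *Operations Research Letters*, 9(5):287–297, 1990.

A. F. Veinott, Jr. Discrete dynamic programming with sensitive discount optimality criteria. *Annals of Mathematical Statistics*, 40(5):1635–1660, 1969.

## A Certificates for Counterexamples

### A.1 Halting Certificate for Example 1

Transitions alternate between max states, whose rows sum to $1$, and affine states, whose absolute row sums are at most $\frac34$. Hence $\||\mathbf Q|^2\|_\infty\le\frac34$ for every $\mathbf Q\in\operatorname{conv}(\mathcal Q)$. The system is therefore both absolutely halting and halting.

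### A.2 Halting Certificate for Example 3

Let $\mathbf Q\in\operatorname{conv}(\mathcal Q)$ have an eigenvalue $\lambda\ne0$ with eigenvector $\mathbf y$. Rows 2–5 express every coordinate as a multiple of $y_1$, so $y_1\neq0$. In particular, $y_5=y_1/\lambda^2$. Rows 1–3 give $\lambda^2y_1=-\theta y_1-\frac23y_5$ for some $\theta\in[\frac13,\frac43]$. Thus

$$
\lambda^4+\theta\lambda^2+\tfrac23=0 .
$$

Since $\theta^2<\frac83$, the two roots of this quadratic in $\lambda^2$ are complex conjugates. Therefore $|\lambda|^4=\frac23<1$.

## B Proofs for Equivalence

*Proof of Theorem 3.* A Class I system is absolutely halting, so some $\mathbf w\ge\mathbf 1$ satisfies (3). These constraints amount to one linear inequality per possible row, so linear programming finds such a vector in polynomial time. Put $\mathbf v=(1+\|\mathbf b\|_\infty)\mathbf w$. Then $\mathbf Q\mathbf v+\mathbf b<\mathbf v$ for all $\mathbf Q\in\mathcal Q$.

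Substitute $x_i=v_iy_i$, and add a state $z_{i,l}$ for each $i\notin S_{\rm aff}$ and $l\in\mathcal N(i)$. Then (1) becomes the equivalent system

$$
y_i=\operatorname*{op}_{l\in\mathcal N(i)}z_{i,l},\qquad z_{i,l}=\frac{v_l}{v_i}\,y_l,\qquad y_k=\sum_m\frac{q_{km}v_m}{v_k}\,y_m+\frac{b_k}{v_k}\quad(k\in S_{\rm aff}),
$$

where op is the original operator at $i$. Its size is linear.

In every affine equation, the coefficients and the constant are non-negative and sum to at most some $\gamma<1$. Every neighbor of a min or max state is affine. So each convex combination $\mathbf P$ of the new policy matrices has $\|\mathbf P^2\|_\infty\le\gamma$, and the new system is an SSG. ∎

## C Proofs for Absolutely Halting LEMMs

*Proof of Proposition 2.* For $\mathbf Q\in\mathcal Q$, the matrix $|\mathbf Q|$ has spectral radius below one, so $(\mathbf I-|\mathbf Q|)^{-1}=\sum_{t\ge0}|\mathbf Q|^t\ge\mathbf I$. Among the vectors $\mathbf w_{\mathbf Q}=(\mathbf I-|\mathbf Q|)^{-1}\mathbf 1\ge\mathbf 1$, choose one, $\mathbf w=\mathbf w_{\mathbf P}$, with the largest coordinate sum.

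Let the policy $\mathbf R$ select a neighbor of largest $\mathbf w$-value at every min and max state. Then $|\mathbf R|\mathbf w\ge|\mathbf Q|\mathbf w$ for all $\mathbf Q\in\mathcal Q$. Taking $\mathbf Q=\mathbf P$ shows that $\mathbf g=|\mathbf R|\mathbf w+\mathbf 1-\mathbf w\ge\mathbf 0$. Hence

$$
\mathbf w_{\mathbf R}-\mathbf w=(\mathbf I-|\mathbf R|)^{-1}\mathbf g\ge\mathbf g\ge\mathbf 0 .
$$

The choice of $\mathbf w$ forces $\mathbf g=\mathbf 0$, which gives (3). ∎

*Proof of Lemma 4.* Put $\mathbf h=\Lambda\mathbf w$, and number the states so that $h_1\le\dots\le h_n$. By (3), every rescaled row $\mathbf a$ at $i$ satisfies $\mathbf a^{\mathsf T}\mathbf h<h_i$. A tight row is a probability vector, so

$$
\text{every tight row }\mathbf a\text{ at }i\text{ has }a_j\ge p\text{ for some }j<i.\tag{5}
$$

Let $\mathbf r^{(t)}=\Lambda|\mathcal T^t(\mathbf u)-\mathcal T^t(\mathbf u')|$ and $M=\|\mathbf r^{(0)}\|_\infty$. Apply (2) at min and max states, and the triangle inequality at affine states. For each $i$ and $t\ge1$, this gives a rescaled row $\mathbf a$ at $i$ with

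$$
r_i^{(t)}\le\mathbf a^{\mathsf T}\mathbf r^{(t-1)}.\tag{6}
$$

In particular $\mathbf r^{(t)}\le M\mathbf 1$ for all $t$, so $\mathcal T$ is non-expansive. We show by induction on $i$ that

$$
M-r_i^{(t)}\ge p^{\,i-1}\tilde\delta_{\min}M\qquad\text{for all }t\ge i .
$$

If the row in (6) is not tight, then $M-r_i^{(t)}\ge\tilde\delta_{\min}M$, which suffices. By (5), this is always the case for $i=1$. If the row is tight, take $j<i$ from (5). Since $t-1\ge j$,

$$
M-r_i^{(t)}\ge\mathbf a^{\mathsf T}\big(M\mathbf 1-\mathbf r^{(t-1)}\big)\ge p\,\big(M-r_j^{(t-1)}\big)\ge p^{\,j}\tilde\delta_{\min}M\ge p^{\,i-1}\tilde\delta_{\min}M .
$$

Taking $t=n$ proves the lemma. ∎

*Proof of Theorem 5.* By Lemma 4 and Banach's fixed-point theorem, $\mathcal T^n$ has a unique fixed point $\mathbf x^*$. Since $\mathcal T^n$ also fixes $\mathcal T(\mathbf x^*)$, the vector $\mathbf x^*$ is the unique fixed point of $\mathcal T$.

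Part 1 is Example 1.

For Part 2, apply Lemma 4 $k$ times with $\mathbf u'=\mathbf x^*$, and use $p\ge\tilde p_{\min}$. Non-expansiveness controls the iterates between multiples of $n$.

For Part 3, condition (4) gives every affine row a positive leak. Any other row has a single non-zero entry, which equals $1$ if the row is tight. Hence $p=1$. ∎

## D Proofs for General Halting LEMMs

Shrinking neighbor sets shrinks $\operatorname{conv}(\mathcal Q)$, and therefore preserves halting.

*Proof of Proposition 1.* Suppose that a vector $\mathbf d$ satisfies

$$
d_k=\mathbf q_k^{\mathsf T}\mathbf d\quad(k\in S_{\rm aff}),\qquad\min\nolimits_{\mathcal N(i)}\mathbf d\le d_i\le\max\nolimits_{\mathcal N(i)}\mathbf d\quad(i\notin S_{\rm aff}).\tag{7}
$$

Then $\mathbf d=\mathbf Q\mathbf d$ for some $\mathbf Q\in\operatorname{conv}(\mathcal Q)$, so halting forces $\mathbf d=\mathbf 0$. By (2), the difference of two solutions satisfies (7). This proves uniqueness.

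For existence, we induct on $\sum_i|\mathcal N(i)|$. If all neighbor sets are singletons, then $(\mathbf I-\mathbf Q)^{-1}\mathbf b$ is a solution. Otherwise, split some $\mathcal N(i)$ into non-empty parts $A$ and $B$. Negating all variables if necessary, assume $i\in S_{\max}$. Let $\mathbf x$ and $\mathbf y$ solve the systems in which $\mathcal N(i)$ is replaced by $A$ and by $B$, respectively.

If neither solves (1), then $\max_A\mathbf x=x_i<\max_B\mathbf x$ and $\max_B\mathbf y=y_i<\max_A\mathbf y$. For $\mathbf d=\mathbf x-\mathbf y$, inequality (2) gives

$$
\min\nolimits_A\mathbf d\le\max\nolimits_A\mathbf x-\max\nolimits_A\mathbf y<d_i<\max\nolimits_B\mathbf x-\max\nolimits_B\mathbf y\le\max\nolimits_B\mathbf d .
$$

So (7) holds at $i$. It holds at all other states because $\mathbf x$ and $\mathbf y$ satisfy the same equations there. Hence $\mathbf d=\mathbf 0$, contradicting the strict inequalities. ∎

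*Proof of Theorem 6.* (1) Examples 1 and 3 are halting by Section A.

(2) It suffices to show that no policy occurs twice. Suppose one does, and let $k$ be the largest state advanced between the two occurrences. Freeze the min and max states above $k$ at the choices they hold during this period. Let $\mathbf y$ solve the resulting system, and pick $l\in\mathcal N(k)$ with $y_k=y_l$.

State $k$ goes through its whole cyclic order, so in some iteration it is advanced away from $l$. In that iteration, no state below $k$ is violated at the current vector $\mathbf u$. Thus $\mathbf u$ and $\mathbf y$ both solve the system in which $k$ is also frozen at $l$. Proposition 1 gives $\mathbf u=\mathbf y$. Then $k$ is not violated, a contradiction.

(3) We induct on the number of unfrozen min and max states. The base case solves one linear system. Otherwise, each recursive call returns the solution of its subsystem, so any accepted vector solves the current system.

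Let $\mathbf y$ be the solution of the current system, and fix $l\in\mathcal N(k)$ with $y_k=y_l$. By uniqueness, the call for $l$ returns $\mathbf y$, which is accepted. The expected position of $l$ in the random order is $(|\mathcal N(k)|+1)/2$. Each call uses fresh randomness, so the expected number of linear systems is at most this factor times the inductive bound. ∎
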